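# Evaluation-Efficient Distribution Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased compression can summarize a distribution on $\mathbb R^d$ by $\operatorname{poly-log}(1/\varepsilon)$ weighted points with Stein maximum mean discrepancy (MMD) $\varepsilon$, even when its score is far from smooth. To find these points, however, it evaluates the score at roughly $\varepsilon^{-2}$ others. We ask whether a coreset can be found with about as many target evaluations as it has points, and we show that it can. For any target with a Lipschitz score and exponential tails, *Stein Cutting* reaches inverse multiquadric Stein MMD $\varepsilon$ from $O(\log^{2d+2}(1/\varepsilon))$ evaluations of the score and the unnormalized log density, with no input sample. For Matérn kernels, its evaluation count is optimal up to logarithms. The method uses density values and newly created points, and neither can be dropped in general. In particular, scores alone suffice for a polylogarithmic count if and only if $d=1$. For $d\ge2$, $\widetilde O(\varepsilon^{-4/7})$ scores are enough, and $\varepsilon^{-1/2+o(1)}$ are needed even for nearly Gaussian targets.

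## 1 Introduction

**Table 1: Target evaluations for MMD $\varepsilon$**, up to logarithmic factors, for the inverse multiquadric Stein kernel in fixed dimension. The last row concerns an input of $\widetilde O(\varepsilon^{-2})$ points.

| Method | Density values | New points | Evaluations | Source |
|---|---|---|---|---|
| Stein Recombination | no | no | $\varepsilon^{-2}$ | Li et al. (2024) |
| **Stein Cutting** | yes | yes | $\operatorname{poly-log}(1/\varepsilon)$ | Thm. 2 |
| **Score-only variant**, $d=1$ | no | yes | $\operatorname{poly-log}(1/\varepsilon)$ | Thm. 4 |
| **Score-only variant**, $d\ge2$ | no | yes | $\varepsilon^{-4/7}$ | Thm. 4 |
| Any method, $d\ge2$ | no | yes | $\ge\varepsilon^{-1/2+o(1)}$ | Thm. 5 |
| Any method, $d\ge5$ | yes | no | $\ge\varepsilon^{-1/2+2/d}$ | Thm. 6 |

Stein kernels allow one to compress toward a target $\mathbb P$ that is known only through its score $\nabla\log p$. Stein points (Chen et al., 2018) and Stein thinning (Riabiz et al., 2022) guarantee MMD $\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ points. Li, Dwivedi, and Mackey (2024) reduced this to $\operatorname{poly-log}(1/\varepsilon)$ simplex-weighted points. Their result needs no smoothness of the score, because a Stein kernel inherits small covering numbers from its base kernel (Li et al., 2024, Prop. 1).

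The MMD of such a coreset can be checked with polylogarithmically many scores, but constructing it is far more expensive. Li et al. score every point of an input of length about $\varepsilon^{-2}$, and in their applications each score requires solving a differential equation or passing through a dataset. The recent analysis of Hayakawa (2026) lowers the number of candidates to $\widetilde O(\varepsilon^{-1})$, given exact draws from $\mathbb P$ and a bounded kernel with exponential spectral decay. A polynomial count may look unavoidable, since a score that is merely Lipschitz cannot be learned to accuracy $\varepsilon$ from fewer evaluations.

We show that the score need not be learned. First, we introduce *Stein Bisection* (Alg. 1), which uses logarithmically many density values to find a point where a given Stein test function is nearly nonpositive. Second, we place it inside a cutting-plane method to obtain *Stein Cutting* (Alg. 2). This enforces any $r$ Stein identities from $\widetilde O(r)$ evaluations, which gives a polylogarithmic count for analytic kernels and the optimal count for Matérn kernels. Third, we give score-only variants. Finally, we prove polynomial lower bounds for every method that forgoes density values or stays within its input, as debiased compression does.

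**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal B(R)$ for the centered closed ball of radius $R$, and $\mu g=\int g\,d\mu$. Throughout, $\varepsilon\in(0,1/2)$, and $\widetilde O$ hides powers of $\log(1/\varepsilon)$. Unless called absolute, constants may depend on $d$, the base kernel, and the constant $\Lambda$ below.

## 2 Compression on an Evaluation Budget

### 2.1 Target and kernel assumptions

Let $\mathbb P$ have a positive differentiable density $p$. Write $\ell(x)=\log p(x)-\log p(0)$ and $s=\nabla\ell$. Neither function involves the normalizing constant.

**Assumption 1** (Lipschitz score and exponential tails). For a known $\Lambda\ge2$, the score $s$ is $\Lambda$-Lipschitz, $\|s(0)\|\le\Lambda$, and $\ell(x)\le\Lambda-\|x\|/\Lambda$ for all $x$.

Every log-concave or distantly dissipative target with a Lipschitz score satisfies Assum. 1 for some $\Lambda$. Multiple modes are allowed.

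**Definition 1** (Stein MMD). The Stein operator is $\mathcal S_pf=\langle s,f\rangle+\nabla\cdot f$. For a base kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$ and a probability measure $\mu$,
$$\operatorname{MMD}_p(\mu)=\sup\{\mu(\mathcal S_pf):f\in\mathcal H_k^d,\ \|f\|\le1\}.$$

This is the quantity $\operatorname{MMD}_{k_p}(\mu,\mathbb P)$ of Li et al. (2024) with identity preconditioner, also known as the kernel Stein discrepancy.

**Definition 2** (Base kernels). A kernel $k(x,y)=\Phi(x-y)$ is *analytic* if its spectral measure has a finite exponential moment. It is *Matérn of order* $\nu>d/2+1$ if $\mathcal H_k$ is the Sobolev space $H^\nu(\mathbb R^d)$ with an equivalent norm.

Gaussian kernels and the inverse multiquadric (IMQ) kernel $(1+\|x-y\|^2)^{-1/2}$ are analytic.

### 2.2 Evaluation model

An *evaluation* at $x$ returns $(\ell(x),s(x))$, or just $s(x)$ for a *score-only* algorithm. Algorithms may be adaptive and randomized. They output a probability measure supported on evaluated points, so that its MMD can be computed without further access to the target. Running times count exact arithmetic operations and evaluations of derivatives of $\Phi$.

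## 3 Compression from Scores and Density Values

By convex duality, a set of points supports a good simplex weighting unless some test function $\mathcal S_pf$ is uniformly positive on it. We therefore begin by ruling out one test function.

### 3.1 Refuting a test function via Stein Bisection

Since $\mathbb P(\mathcal S_pf)=0$, some point has $\mathcal S_pf(x)\le0$. Such points can be rare, and sampling finds them slowly. To search faster, we use the identity behind Stein variational gradient descent (Liu and Wang, 2016): $\mathcal S_pf$ is the rate at which the flow of $f$ expands $\mathbb P$-mass. Total mass is finite, so a typical long orbit has almost no net expansion. The net expansion along any stretch of an orbit is determined by the density at its two endpoints, which makes bisection possible.

Set
$$a=\log\big(4e^{3\Lambda}(2\Lambda)^dd!\big),\quad \eta=\frac{\varepsilon}{8\Lambda},\quad T=\Big\lceil\frac{8a}{\eta\varepsilon}\Big\rceil,\quad R=2\Lambda(a+\log T).\tag{1}$$
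For an orbit $x_{t+1}=x_t+\eta f(x_t)$, define
$$G_t=\ell(x_t)+\sum_{u<t}\log\det\big(I+\eta\nabla f(x_u)\big),\qquad \operatorname{slope}(i,j)=\frac{G_j-G_i}{\eta(j-i)}.$$
The orbit costs no target evaluations, and each $G_t$ costs one.

> **Algorithm 1: Stein Bisection**
>
> **Input:** vector field $f$, tolerance $\varepsilon$
> 1. Draw $x_0$ uniformly from $\mathcal B(1)$. Follow its orbit until $\tau=\min(T,\inf\{t:\|x_t\|>R\})$.
> 2. If $\operatorname{slope}(0,\tau)>\varepsilon/8$, go back to line 1. Otherwise set $[i,j]=[0,\tau]$.
> 3. While $j-i>1$, split $[i,j]$ at $\lfloor(i+j)/2\rfloor$ and keep the part with smaller slope.
>
> **Return:** $x_i$

The following guarantee is proved in App. A.

**Proposition 1** (Guarantee for Stein Bisection). *Under Assum. 1, let $f$ be $C^1$ with $\|f(x)\|\le1$ and $\|\nabla f(x)\|_F\le1$ for all $x$. Alg. 1 returns $x\in\mathcal B(R)$ with $\mathcal S_pf(x)\le\varepsilon/4$, using at most $4+\lceil\log_2T\rceil$ evaluations in expectation.*

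### 3.2 Simplex-weighted coresets via Stein Cutting

We next search for a test function that Alg. 1 cannot refute. The search must fail, and the points collected along the way form a coreset. This use of a cutting-plane method is the "ellipsoid against hope" device of Papadimitriou and Roughgarden (2008).

> **Algorithm 2: Stein Cutting**
>
> **Input:** vector fields $g_1,\dots,g_r$, tolerance $\varepsilon$. Write $\varphi(x)=(\mathcal S_pg_j(x))_{j=1}^r$.
> 1. Run Vaidya's cutting-plane method (App. B.1) in $\mathbb R^r$. Answer each proposal $\theta$ as follows.
>    - If $\|\theta\|>1$, answer $-\theta$.
>    - Otherwise apply Alg. 1 to $\sum_j\theta_jg_j$, store the returned point $y$, and answer $\varphi(y)$. If $\varphi(y)=0$, return $\delta_y$.
> 2. Minimize $\|\mu\varphi\|$, to within $\varepsilon/2$, over probability measures $\mu$ on the stored points.
> 3. Reduce $\mu$ to at most $r+1$ atoms by Carathéodory recombination, preserving $\mu\varphi$.
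>
> **Return:** $\mu$

Our first theorem, proved in App. B.1, depends only logarithmically on the dimension and the Lipschitz constant.

**Theorem 1** (Enforcing $r$ Stein identities). *Under Assum. 1, let $g_1,\dots,g_r$ be $C^1$ with $\sum_j\|g_j(x)\|^2\le1$ and $\sum_j\|\nabla g_j(x)\|_F^2\le1$ for all $x$. Alg. 2 returns a probability measure $\mu$ on at most $r+1$ points of $\mathcal B(R)$ with*
$$\Big(\sum_{j=1}^r\mu(\mathcal S_pg_j)^2\Big)^{1/2}\le\varepsilon.$$
*Its expected number of evaluations is at most $Cr\log^2(rd\Lambda/\varepsilon)$ for an absolute constant $C$.*

Recombination (Hayakawa et al., 2022; Li et al., 2024) also matches $r$ test functions with $r+1$ points, but it starts from a large weighted sample that already integrates them accurately. Thm. 1 needs no such sample. Fields chosen from the base kernel alone now give our main result, proved in App. B.2.

**Theorem 2** (Polylogarithmic evaluations for analytic kernels). *Under Assum. 1 with $k$ analytic, Stein Cutting returns a probability measure $\mu$ on $O(\log^{2d}(1/\varepsilon))$ points with $\operatorname{MMD}_p(\mu)\le\varepsilon$. In expectation, it uses $O(\log^{2d+2}(1/\varepsilon))$ evaluations and $\widetilde O(\varepsilon^{-2})$ time.*

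**Example 1.** Take $\varepsilon=n^{-1/2}$. Up to logarithms, Low-rank Stein Recombination attains this error from $n$ iterates of a suitable Markov chain, $n$ scores, and $n^{1.5}$ time. Stein Cutting needs no chain, $\operatorname{poly-log}(n)$ evaluations, and $\widetilde O(n)$ time. Rounding its weights to multiples of $1/m$ adds $\widetilde O(1/m)$ error, because the Stein kernel is $\widetilde O(1)$ on its $\widetilde O(1)$ atoms. The same evaluations therefore also give an equal-weighted coreset of size $\lceil\sqrt n\rceil$, with repeats, and MMD $\widetilde O(n^{-1/2})$.

For kernels of finite smoothness, finding a coreset is again about as cheap as checking one. The proof is in App. B.3.

**Theorem 3** (Optimal evaluations for Matérn kernels). *Under Assum. 1 with $k$ Matérn of order $\nu$, Stein Cutting attains $\operatorname{MMD}_p(\mu)\le\varepsilon$ with $\widetilde O(\varepsilon^{-d/(\nu-1)})$ expected evaluations. Conversely, for $\mathbb P=\mathcal N(0,I)$, every finitely supported probability measure with $\operatorname{MMD}_p(\mu)\le\varepsilon$ has $\Omega(\varepsilon^{-d/(\nu-1)})$ atoms.*

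**Remark 1.** Like the guarantees of Li et al. (2024), these control Stein MMD, whose test functions depend on the target. They do not promise error $\varepsilon$ for an arbitrary fixed integrand.

## 4 Compression with Restricted Access

Stein Cutting departs from debiased compression by reading density values and by creating its own points. We now remove each freedom in turn.

### 4.1 Compression from scores alone

Density values can be estimated by integrating the score, and on the line crude estimates suffice. This leads to the next result, proved in App. C.

**Theorem 4** (Score-only guarantees). *Under Assum. 1 with $k$ analytic, a score-only algorithm attains the coreset size and MMD of Thm. 2. Its expected number of evaluations is $O(\log^3(1/\varepsilon))$ if $d=1$ and $\widetilde O(\varepsilon^{-4/7})$ if $d\ge2$.*

The change at $d=2$ is unavoidable, even for benign targets. Let $\mathbb Q=\mathcal N(0,I)$, and let $\mathcal G$ be the class of smooth targets with
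$$\tfrac12I\preceq-\nabla^2\log p\preceq\tfrac32I,\qquad s(0)=0,\qquad \tfrac12\le\tfrac{d\mathbb P}{d\mathbb Q}\le2.$$
Each satisfies Assum. 1 with $\Lambda=2$.

**Theorem 5** (Density values are necessary). *Let $k$ be the IMQ kernel, $d\ge2$, and $\kappa\in(0,1/2)$. For all sufficiently small $\varepsilon$ and every score-only algorithm making at most $\varepsilon^{-1/2+\kappa}$ evaluations, there is a $\mathbb P\in\mathcal G$ for which $\operatorname{MMD}_p(\mu)>\varepsilon$ with probability at least $3/4$. This holds even given unlimited free samples from $\mathbb Q$.*

The proof, in App. D.2, gives the score a faint circulation around the origin. A gradient field must undo this circulation somewhere, and ours does so across a thin hidden wall that every accurate coreset has to meet. Scores off the wall do not show which side of it they are on.

Hidden paths were used for stationary-point lower bounds by Vavasis (1993) and Bubeck and Mikulincer (2020). Like the latter, we use an unpredictable walk of the kind constructed by Benjamini et al. (1998) and Häggström and Mossel (1998). Chewi et al. (2023) found an exponential benefit from function values when seeking stationary points on the line. For compression, the benefit appears exactly when $d\ge2$.

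### 4.2 Compression from input points alone

Density values do not rescue a method that must select from its input, as we prove in App. D.3.

**Theorem 6** (New points are necessary). *Let $k$ be the IMQ kernel and $d\ge2$. There is $c>0$ such that the following holds for all $n$ and all $\varepsilon\le c$. Suppose an algorithm receives $n$ independent draws from $\mathbb Q$, evaluates $(\ell,s)$ at no more than $c(\varepsilon n^{2/d})^{-1/2}$ points of its choice, and outputs a measure $\mu$ on evaluated input points. Then, for some $\mathbb P\in\mathcal G$, $\operatorname{MMD}_p(\mu)>\varepsilon$ with probability at least $3/4$.*

**Example 2.** Take $\varepsilon=\widetilde O(n^{-1/2})$, the accuracy that debiased compression delivers from this input. Thm. 6 requires $n^{1/4-1/d}$ evaluations up to logarithms, which is polynomial for $d\ge5$.

## 5 Conclusions and Future Work

Polylogarithmic Stein coresets can be found with polylogarithmically many target evaluations when the score is only Lipschitz. In general this requires both density values and new points. We have not determined the exact score-only exponent for $d\ge2$, which lies between $1/2$ and $4/7$, nor whether new points are necessary for $d\le4$ at the accuracy of Ex. 2. Our analysis assumes exact arithmetic and has constants that grow with $d$, so a stable implementation and an empirical study are natural next steps.

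## References

- Benjamini, Pemantle, and Peres (1998). Unpredictable paths and percolation. *Ann. Probab.*
- Bubeck and Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Chen, Mackey, Gorham, Briol, and Oates (2018). Stein points. *ICML*.
- Chewi, Bubeck, and Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
- Costabel and McIntosh (2010). On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.*
- Dupont and Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*
- Gorham and Mackey (2017). Measuring sample quality with kernels. *ICML*.
- Haber (1966). A modified Monte-Carlo quadrature. *Math. Comp.*
- Häggström and Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*
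- Hayakawa (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- Hayakawa, Oberhauser, and Lyons (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- Li, Dwivedi, and Mackey (2024). Debiased distribution compression. *ICML*.
- Liu and Wang (2016). Stein variational gradient descent. *NeurIPS*.
- Papadimitriou and Roughgarden (2008). Computing correlated equilibria in multi-player games. *J. ACM*.
- Riabiz, Chen, Cockayne, Swietach, Niederer, Mackey, and Oates (2022). Optimal thinning of MCMC output. *JRSS B*.
- Vaidya (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.*
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proof of Prop. 1: Guarantee for Stein Bisection

**Step 1. Relate slopes to the Stein operator.** Since $\eta\le1/2$, the map $\Psi(x)=x+\eta f(x)$ is a $C^1$ diffeomorphism with positive Jacobian determinant. The Lipschitz score gives
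$$|\ell(\Psi(x))-\ell(x)-\eta\langle s(x),f(x)\rangle|\le\Lambda\eta^2/2.$$
For $\|E\|_F\le1/2$, the logarithmic series gives $|\log\det(I+E)-\operatorname{tr}E|\le\|E\|_F^2$. Hence
$$|\operatorname{slope}(t,t+1)-\mathcal S_pf(x_t)|\le(\Lambda/2+1)\eta\le\varepsilon/8.\tag{2}$$

**Step 2. Bound the restart probability.** Let $\widetilde P(dx)=e^{2\Lambda+\ell(x)}dx/\operatorname{vol}\mathcal B(1)$. Since $\ell\ge-2\Lambda$ on $\mathcal B(1)$, this measure dominates the law of $x_0$. Assum. 1 and the identity $\int e^{-\|x\|/(2\Lambda)}dx=(2\Lambda)^dd!\operatorname{vol}\mathcal B(1)$ imply
$$\widetilde P(\|x\|\ge\rho)\le\tfrac14e^{a-\rho/(2\Lambda)}\quad\text{for all }\rho\ge0.$$

Let $E_t$ be the set of starting points that have $\tau=t$ and cause a restart. By a change of variables,
$$\widetilde P(\Psi^tE_t)=\int_{E_t}e^{G_t-G_0}\,d\widetilde P\ge e^{t\eta\varepsilon/8}\,\widetilde P(E_t).$$
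For $t<T$, the set $\Psi^tE_t$ lies outside $\mathcal B(R)$, so $\widetilde P(E_t)\le1/(4T)$. For $t=T$, we have $T\eta\varepsilon/8\ge a$, so $\widetilde P(E_T)\le e^{-a}\widetilde P(\mathbb R^d)\le1/4$. A restart thus has probability at most $1/2$, and lines 1 and 2 use at most four evaluations in expectation.

**Step 3. Bisect.** The slope of an interval is a convex combination of the slopes of its two parts. The retained slope therefore stays at most $\varepsilon/8$. After at most $\lceil\log_2T\rceil$ splits, each costing one evaluation, (2) gives $\mathcal S_pf(x_i)\le\varepsilon/4$. Since $i<\tau$, we have $x_i\in\mathcal B(R)$. ∎

## B Analysis of Stein Cutting

### B.1 Proof of Thm. 1: Enforcing $r$ Stein identities

We use the feasibility guarantee of Vaidya (1996) in the following form. Given $\delta\in(0,1/2)$, a deterministic procedure proposes points $\theta_t\in\mathbb R^r$ and receives a nonzero vector $u_t$ after each. It stops after $O(r\log(r/\delta))$ rounds and $\operatorname{poly}(r,\log(1/\delta))$ operations. At that time the set
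$$\mathcal K=\{\theta:\|\theta\|\le1,\ \langle u_t,\theta-\theta_t\rangle\ge0\text{ for all }t\}$$
contains no ball of radius $\delta$.

By Cauchy–Schwarz, $\sum_j\theta_jg_j$ meets the conditions of Prop. 1 whenever $\|\theta\|\le1$. In particular, $\|\varphi\|\le B:=\Lambda(1+R)+\sqrt d$ on $\mathcal B(R)$. Take $\delta=\varepsilon/(8B)$.

An answer $-\theta_t$ with $\|\theta_t\|>1$ removes nothing from the unit ball, so at least one point is stored. Every stored point $y_t$ has $\langle\theta_t,\varphi(y_t)\rangle\le\varepsilon/4$.

Suppose the convex hull of the $\varphi(y_t)$ were farther than $\varepsilon/2$ from the origin. Then some unit vector $\theta^*$ would satisfy $\langle\theta^*,\varphi(y_t)\rangle>\varepsilon/2$ for all $t$. Every $\theta$ within $\delta$ of $\frac34\theta^*$ would lie in the unit ball and satisfy
$$\langle\theta,\varphi(y_t)\rangle>3\varepsilon/8-\varepsilon/8\ge\langle\theta_t,\varphi(y_t)\rangle.$$
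So $\mathcal K$ would contain a ball of radius $\delta$, a contradiction.

Line 2 therefore yields $\|\mu\varphi\|\le\varepsilon$, and line 3 preserves this. Each round uses $O(\log T)$ evaluations in conditional expectation. Both $\log T$ and $\log(r/\delta)$ are at most an absolute multiple of $\log(rd\Lambda/\varepsilon)$. ∎

### B.2 Proof of Thm. 2: Polylogarithmic evaluations for analytic kernels

Let $\Gamma$ be the spectral measure of $k$. For $f$ in the unit ball of $\mathcal H_k$ and unit vectors $v_1,\dots,v_j$, the reproducing property and the exponential moment give
$$|\partial_{v_1}\cdots\partial_{v_j}f(x)|\le\Big(\int\|\omega\|^{2j}\,\Gamma(d\omega)\Big)^{1/2}\le Cb^jj!$$
for a constant $b$.

Let $B_0^2=d\max(1,\Phi(0),-\Delta\Phi(0))$, and let $R=O(\log(1/\varepsilon))$ be the radius in (1) for tolerance $\varepsilon/(2B_0)$. Cover $\mathcal B(R)$ by $O(R^d)$ balls of radius $1/(4b)$. Let $V_0\subset\mathcal H_k$ be spanned by the representers of all derivatives of order at most $J$ at their centers.

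A function orthogonal to $V_0$ has vanishing Taylor polynomials of degree $J$ at these centers. If its norm is at most one, Taylor's theorem bounds it and its gradient by $C(J+1)4^{-J}$ on $\mathcal B(R)$. Put $V=V_0^d$. Since $\|s\|=O(R)$ on $\mathcal B(R)$, some $J=O(\log(1/\varepsilon))$ ensures
$$|\mathcal S_pf|\le\varepsilon/2\ \text{ on }\mathcal B(R)\quad\text{whenever } f\perp V,\ \|f\|\le1.\tag{3}$$
The dimension of $V$ is $r=O((RJ)^d)=O(\log^{2d}(1/\varepsilon))$.

Let $e_1,\dots,e_r$ be an orthonormal basis of $V$. By Bessel's inequality, the fields $e_j/B_0$ meet the conditions of Thm. 1. Running Alg. 2 at tolerance $\varepsilon/(2B_0)$ gives $|\mu(\mathcal S_pf)|\le\varepsilon/2$ on the unit ball of $V$. Together with (3), this gives $\operatorname{MMD}_p(\mu)\le\varepsilon$.

The evaluation count follows from Thm. 1. Each orbit has $O(\varepsilon^{-2})$ steps of cost $\widetilde O(1)$, and all other work is polynomial in $r$ and $\log(1/\varepsilon)$. ∎

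### B.3 Proof of Thm. 3: Optimal evaluations for Matérn kernels

For the upper bound we combine a projection with a random sketch of its residual, a standard device in the theory of widths. Write $\xi(x,v)=vk(x,\cdot)+\nabla_xk(x,\cdot)$, so that $\operatorname{MMD}_p(\mu)=\|\int\xi(x,s(x))\,\mu(dx)\|$. Fix an integer $R$, chosen below, and let $\mathcal Z=\mathcal B(R)\times\mathcal B(\Lambda(1+R))$. We write $\Pi$ for orthogonal projection.

**Step 1. Project.** Partition $[-R,R]^d$ into cubes of dyadic side $h\le1$. Let $V_h\subset\mathcal H_k^d$ be spanned by the representers of the componentwise moments of degree less than $\lceil\nu\rceil$ on each cube. These spaces are nested, and $r_h:=\dim V_h\asymp(R/h)^d$.

By the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding, a function on the unit cube with these moments zero has $C^1$ norm at most a constant times its $H^\nu$ seminorm. Rescaling gives
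$$\sup_{\mathcal Z}\|\Pi_{V_h^\perp}\xi\|\le\rho_h:=CRh^{\nu-1-d/2}.$$
Choose the largest dyadic $h$ with $Rh^{\nu-1}\sqrt{\log(R/\varepsilon)}\le c\varepsilon$, and the largest dyadic $h'\le h$ with $\rho_{h'}\le\varepsilon/4$. The space $W=V_{h'}\ominus V_h$ has dimension $D\le(R/\varepsilon)^C$.

**Step 2. Sketch.** Let $\mathcal C$ be the convex hull of $\Pi_W\xi(\mathcal Z)$. Sobolev embedding makes $\xi$ Hölder continuous, so $\Pi_W\xi(\mathcal Z)$ has a $(\rho_h/\sqrt D)$-net of size $(R/\varepsilon)^C$. For a standard Gaussian vector $\gamma$ in $W$, it follows that
$$\mathbb E\sup_{u\in\mathcal C}|\langle\gamma,u\rangle|\le C\rho_h\sqrt{\log(R/\varepsilon)}.$$
For an $r_h\times D$ standard Gaussian matrix $Z$, the matrix deviation inequality (Vershynin, 2018, Thm. 9.1.1) bounds $\mathbb E\sup_{u\in\mathcal C}\big|\|Zu\|-\sqrt{r_h}\|u\|\big|$ by an absolute multiple of the left side. Since $\rho_h/\sqrt{r_h}\le CRh^{\nu-1}$, Markov's inequality provides, for small $c$, a matrix with $\|Z\|_F^2\le4r_hD$ and
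$$\|u\|\le\|Zu\|/\sqrt{r_h}+\varepsilon/4\quad\text{for all }u\in\mathcal C.$$

Take as fields an orthonormal basis of $V_h$ and the rows of $Z/\sqrt{r_h}$, viewed as elements of $W$. They do not depend on the target. If $\mu$ is supported in $\mathcal B(R)$ and its vector of Stein moments for these fields has norm at most $\varepsilon/4$, then splitting along $V_h$, $W$, and $V_{h'}^\perp$ gives $\operatorname{MMD}_p(\mu)\le\varepsilon/4+\varepsilon/2+\varepsilon/4$.

After dividing the fields and the tolerance by $(R/\varepsilon)^C$, Thm. 1 supplies such moments within radius $O(\log(R/\varepsilon))$. This radius is at most $R$ once $R$ is a large multiple of $\log(1/\varepsilon)$. The number of fields is $2r_h=\widetilde O(\varepsilon^{-d/(\nu-1)})$, which proves the upper bound.

**Step 3. Prove the lower bound.** Let $\mathbb P=\mathcal N(0,I)$, and let $\mu$ have $m$ atoms. We show $\operatorname{MMD}_p(\mu)\ge cm^{-(\nu-1)/d}$. As $(\nu-1)/d>1/2$, we may assume $\operatorname{MMD}_p(\mu)\le c'm^{-1/2}$ for a small constant $c'$.

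Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Assign each atom a nearest point $z\in\mathbb Z^d$. Set $f(x)=-\sum_z\chi(x-z)z/\|z\|$, summing over the distinct assigned points with $\|z\|\ge R_0$.

For a large constant $R_0$, we have $\|f\|\le C\sqrt m$ and $\mathcal S_pf\ge-C$ everywhere. Moreover, $\mathcal S_pf\ge1$ at each atom outside $\mathcal B_0=\mathcal B(R_0+\sqrt d)$. Testing with $f$ shows that $\mu(\mathcal B_0)\ge c$.

Now split $[0,1]^d$ into $\Theta(m)$ equal cubes, at least $2m$ in number. Let $g$ be a sum of rescaled unit-height bumps, one in each cube whose interior contains no atom. Then $\mu g=0$, $\mathbb Pg\asymp1$, and $\|g\|_{H^{\nu-1}}\le Cm^{(\nu-1)/d}$. Fix a smooth compactly supported $\chi_0\ge\mathbf 1_{\mathcal B_0}$, and let $\lambda=\mathbb Pg/\mathbb P\chi_0$.

The function $F=p(\lambda\chi_0-g)$ has integral zero and is supported in a fixed ball. The Bogovskiĭ operator (Costabel and McIntosh, 2010) gives a field $v$ supported in that ball with $\nabla\cdot v=F$ and $\|v\|_{H^\nu}\le C\|F\|_{H^{\nu-1}}$. Thus $\|v/p\|\le Cm^{(\nu-1)/d}$, while $\mu(\mathcal S_p(v/p))=\lambda\,\mu\chi_0\ge c$. ∎

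## C Proof of Thm. 4: Score-only guarantees

The proof of Thm. 2 uses Alg. 1 only to find a point with $\mathcal S_pf\le\varepsilon/4$ in a known ball of radius $O(\log(1/\varepsilon))$. We give score-only replacements, assuming without loss of generality that $\varepsilon$ is small.

### C.1 The case $d=1$

Score a grid of spacing at most $1/(\Lambda R)$ in $[-R,R]$ once. These $O(R^2)$ evaluations give a piecewise linear $\hat s$ with $|\hat s-s|\le1/(2R)$. Let $B=\Lambda(1+R)$, which bounds $|s|$ on this interval.

If some $x\in[-R,R]$ has $B|f(x)|+f'(x)\le\varepsilon/4$, return it. Otherwise $f'>\varepsilon/8$ wherever $|f|\le\varepsilon/(8B)$. After reflecting the line if necessary, assume $f(0)\ge0$. Then $f$ reaches the level $\varepsilon/(8B)$ by $x=1$ and cannot fall below it on $[1,R]$. Consequently,
$$\int_1^R\Big(s+\frac{f'}f\Big)\le3\Lambda-\frac R\Lambda+\log\frac{8B}\varepsilon\le-1,$$
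where we used $R/\Lambda\ge4\log(1/\varepsilon)$.

So $s+f'/f\le-1/R$ somewhere in $[1,R]$. A minimizer $x$ of the known function $\hat s+f'/f$ on $[1,R]$ then has $\mathcal S_pf(x)\le0$. Each of the $O(\log^3(1/\varepsilon))$ rounds of Alg. 2 now costs one evaluation.

### C.2 The case $d\ge2$

It suffices to find a point with $\mathcal S_pf\le\varepsilon$ and then replace $\varepsilon$ by $\varepsilon/4$. Success can be checked from the score, so a constant success probability is enough. Put $\lambda=\varepsilon^{-1/7}$ and $\beta=\varepsilon\lambda/(48\lceil\log_2T\rceil)$.

**Step 1. Estimate density values.** We have $\ell(x)=\int_0^1\langle s(ux),x\rangle\,du$, with a $\Lambda\|x\|^2$-Lipschitz integrand. Sample one uniform point in each of $q$ equal subintervals (Haber, 1966). By Hoeffding's inequality, the resulting estimate errs by more than $\beta$ with probability at most $2\exp(-2\beta^2q^3/(\Lambda^2\|x\|^4))$. Hence $q=\widetilde O(\beta^{-2/3})=\widetilde O(\varepsilon^{-4/7})$ makes all $O(\log T)$ estimates below accurate to $\beta$ with probability at least $1/2$.

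**Step 2. Bisect coarsely.** Draw an orbit as in line 1 of Alg. 1. By App. A, $\operatorname{slope}(0,\tau)\le\varepsilon/8$ with probability at least $1/2$. Bisect using estimated slopes, and stop as soon as $\eta(j-i)\le\lambda$.

Each part has duration at least $\lambda/3$, so its estimated slope errs by at most $6\beta/\lambda$. Each split therefore raises the true slope by at most $12\beta/\lambda$, for a total of at most $\varepsilon/4$. By (2), the values $H_t=\mathcal S_pf(x_t)$ average at most $\varepsilon/2$ over the final index set $I=\{i,\dots,j-1\}$.

**Step 3. Sample.** For analytic $k$, the fields in App. B.2 and their unit combinations have uniformly bounded second derivatives. Hence consecutive values $H_t$ on $I$ differ by at most $L\eta$, with $L=O(R)$.

Let $m$ indices in $I$ have $H_t\le\varepsilon$. If $m<|I|$, each of them lies within $m$ steps of an index with $H_t>\varepsilon$. Therefore
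$$m^2L\eta\ge\sum_{t\in I}(\varepsilon-H_t)_+\ge\varepsilon|I|/2,\qquad\text{so}\qquad\frac m{|I|}\ge\sqrt{\frac\varepsilon{2L\lambda}}.$$
Scoring $\widetilde O(\sqrt{\lambda/\varepsilon})=\widetilde O(\varepsilon^{-4/7})$ uniform indices finds one with constant probability. ∎

## D Lower Bounds

Both proofs draw a target $p\propto\exp(-\|x\|^2/2+U(x))$ at random, independently of the algorithm's seed and samples. Averaging then gives a fixed hard target. In the $(x_1,x_2)$-plane, let $\varrho$ be the radius, $\vartheta\in[0,2\pi)$ the angle, and $\partial_\vartheta=-x_2\partial_1+x_1\partial_2$. Set $\psi_m(x)=\varrho^{2m}e^{-\|x\|^2}$.

### D.1 A rotational test function

**Lemma D.1** (Circulation is detected). *Let $k$ be the IMQ kernel and $\mu$ a finitely supported probability measure.*

*(a) For each integer $m\ge0$, $\mu(\psi_m\partial_\vartheta U)\le C_m\operatorname{MMD}_p(\mu)$.*

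*(b) For each bounded continuous $g$ with $\mathbb Qg>0$, there is $\delta>0$ such that $\operatorname{MMD}_p(\mu)+\sup\|\nabla U\|\le\delta$ implies $\mu g\ge\mathbb Qg/2$.*

*Proof.* (a) The IMQ kernel is a scale mixture of Gaussians of all bandwidths. Its spectral density thus dominates a multiple of every centered Gaussian density, and $\mathcal H_k$ contains every polynomial times $e^{-\|x\|^2}$. The field $f=\psi_m\cdot(-x_2,x_1,0,\dots,0)$ is divergence-free and orthogonal to $x$. Hence $\mathcal S_pf=\psi_m\partial_\vartheta U$.

(b) The Stein MMD of $\mu$ to $\mathbb Q$ is at most $\operatorname{MMD}_p(\mu)+\sup\|\nabla U\|$. By Gorham and Mackey (2017, Thm. 8), any sequence whose IMQ Stein MMD to $\mathbb Q$ tends to zero converges weakly to $\mathbb Q$. ∎

### D.2 Proof of Thm. 5: Density values are necessary

Let $h=C_1\sqrt\varepsilon$ for a large constant $C_1$, and choose $N=2^K\in(h^{\kappa-1}/2,\,h^{\kappa-1}]$. Constants here may also depend on $\kappa$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$.

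**Step 1. Draw an unpredictable wall.** Let $\omega_{l,b}$, for $0\le l\le K$ and $b\ge0$, be independent and uniform on $[-1,1]$. Define
$$\sigma_t=\frac1{2(K+1)}\sum_{l=0}^K\omega_{l,\lfloor t/2^l\rfloor},\qquad Y(u)=\sum_{t\ge1}\sigma_t\,\zeta(u-t+1).$$
Then $|Y(u)|\le(u+1)/2$ for $u\ge0$, and $Y'$ and $Y''$ are bounded by absolute constants. The wall is
$$\mathcal W=\{z\in\mathbb R^2:z_1>0,\ 0\le Y(z_1)-z_2\le1\}.$$

Call $\lceil z_1\rceil$ the *column* of $z$, and let $\mathcal F_t$ be generated by the $\omega_{l,b}$ with $b2^l\le t$. For a fixed $z$ in column $t+j$ with $j\ge1$, we claim
$$\Pr(z\in\mathcal W\mid\mathcal F_t)\le\alpha(j):=\frac{4(K+1)}{\min(j,N)}.\tag{4}$$
This is trivial for $j=1$. For $j\ge2$, the indices $t+1,\dots,t+j-1$ contain a complete dyadic block of length $2^l\ge\min(j,N)/4$ with $l\le K$. The variable of that block is independent of $\mathcal F_t$ and of all the other variables. Its contribution to $Y(z_1)$ is uniform on an interval of length $2^l/(K+1)$, which proves (4).

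**Step 2. Build the target.** Define
$$v(z)=\begin{cases}\arctan(z_2/z_1)+2\pi\zeta(Y(z_1)-z_2)&\text{if }|z_2|<z_1,\\ \vartheta(z)&\text{otherwise.}\end{cases}$$
The two formulas agree near the boundary of the cone wherever $z_1>3$, because there $|Y(z_1)|+1<z_1$. So $\tilde v(z)=\zeta(\|z\|-5)v(z)$ is smooth, and it and its first two derivatives are bounded by an absolute constant.

Set $U(x)=c_0h^2\tilde v(z)$ with $z=(x_1,x_2)/h$. For a small absolute $c_0$ and small $\varepsilon$, the target lies in $\mathcal G$ and $\|\nabla U\|\le h$. Moreover,
$$\nabla U(x)=c_0h^2\varrho^{-2}(-x_2,x_1,0,\dots,0)\quad\text{if }z\notin\mathcal W\text{ and }\|z\|>6.\tag{5}$$
Thus an evaluation beyond column 6 that misses the wall returns a deterministic answer. An evaluation in a column at most $t$ returns an $\mathcal F_t$-measurable answer.

**Step 3. Show that the wall is slow to follow.** Fix the algorithm's seed and samples, and suppose it makes at most $q$ evaluations. For the analysis, maintain a frontier $t$, initially 6, and reveal all of $\mathcal F_t$. Call a past evaluation *pending* if its column $c_i$ exceeds $t$. After each evaluation, update the frontier by two rules:

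1. If the evaluation hits $\mathcal W$ in a column $c>t$, set $t=\min(c,N)$.
2. While $t<N$ and $\sum_{i\text{ pending}}\alpha(c_i-t)>1/2$, increase $t$ by one.

Stop if $t=N$. Until then, all pending evaluations are misses.

Any values of the unrevealed variables that make the pending evaluations miss reproduce the same history. Given the history, these variables therefore follow their product law conditioned on those misses. By (4) and rule 2, the conditioning event has probability at least $1/2$. So a new evaluation in column $t+j$ hits with conditional probability at most $2\alpha(j)$. Rule 1 thus advances the frontier by at most $2\alpha(j)\min(j,N)=8(K+1)$ in expectation per evaluation.

Rule 2 is applied at distinct values $t<N$, each satisfying $\sum_{i:c_i>t}\alpha(c_i-t)>1/2$. Its total contribution is therefore at most
$$2\sum_{i\le q}\ \sum_{0\le t<\min(c_i,N)}\alpha(c_i-t)\le8q(K+1)\sum_{j=1}^N\frac1j\le8q(K+1)^2.$$

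The final frontier has expectation at most $6+16q(K+1)^2$. For $q\le\varepsilon^{-1/2+\kappa}$ and small $\varepsilon$, this is at most $N/4$, since $N\asymp\varepsilon^{-1/2+\kappa/2}$. With probability at least $3/4$, the frontier never reaches $N$. On this event, every evaluated point either satisfies (5) or has $\varrho\le2Nh\le2h^\kappa$.

**Step 4. Bound the MMD.** Work on that event and take $m=\lceil1/\kappa\rceil$. Points satisfying (5) have $\partial_\vartheta U=c_0h^2$. The remaining points have $\psi_m\le Ch^2$ and $|\partial_\vartheta U|\le2h$. Hence
$$\mu(\psi_m\partial_\vartheta U)\ge c_0h^2\mu\psi_m-Ch^3.$$
If $\operatorname{MMD}_p(\mu)\le\varepsilon$ and $\varepsilon$ is small, Lem. D.1 gives
$$C_m\varepsilon\ge\tfrac12c_0C_1^2\varepsilon\,\mathbb Q\psi_m-CC_1^3\varepsilon^{3/2}.$$
This fails when $C_1$ is fixed large enough and $\varepsilon$ is small. ∎

### D.3 Proof of Thm. 6: New points are necessary

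**Step 1. Build the target.** Let $\lambda=c_1n^{-2/d}$. For a small constant $c_1$, a union bound shows that, with probability at least $0.9$, the input points are pairwise more than $3\lambda$ apart in the sup norm. With $\chi$ as in App. B.3 and independent $\omega_z$ uniform on $[0,2\pi]$, set
$$\Xi(x)=\sum_{z\in\mathbb Z^d}\omega_z\,\chi(x/\lambda-z).$$
Fix a nonzero smooth $g\ge0$ with $\partial_\vartheta g=0$ and compact support in $\{\varrho\ge1\}$. Choose a deterministic integer $F\asymp1/\lambda$ such that $|\partial_\vartheta\Xi|\le F/2$ on that support.

Let $A=C_1\varepsilon$ and $b=C_2\sqrt{AF}$. For $c$ small, the evaluation budget $q\ge1$ satisfies $qb\le1/2$, and so $b\le1/2$. Take a smooth $2\pi$-periodic function $\sigma$ with $\sigma'=1$ outside an arc of length $b$ and $|\sigma^{(j)}|\le Cb^{-j}$ for $j=0,1,2$. Define
$$U=(A/F)\,g\,\sigma(F\vartheta+\Xi).$$
Then $|U|\le CA$, $\|\nabla U\|\le CA/b=O(\sqrt\varepsilon)$, and $\|\nabla^2U\|_F\le CAF/b^2=C/C_2^2$. For large $C_2$ and small $\varepsilon$, the target lies in $\mathcal G$.

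Call $x$ *exceptional* if its phase $F\vartheta+\Xi$ falls in the arc. At every other point, $\partial_\vartheta U\ge Ag/2$.

**Step 2. Show that exceptional inputs are hard to find.** Condition on a separated input, and let $z_i$ be a lattice point nearest to $x_i/\lambda$. Reveal every variable other than $\omega_{z_1},\dots,\omega_{z_n}$. By separation, the phase at $x_i$ is $\omega_{z_i}$ plus a known quantity. Also by separation, an evaluation of $(\ell,s)$ at any point depends on at most one $\omega_{z_i}$, which we then reveal.

Each newly revealed variable makes its input point exceptional with conditional probability $b/(2\pi)$. So, with overall probability at least $0.9-qb/(2\pi)>3/4$, no evaluated input point is exceptional.

On this event, $\operatorname{MMD}_p(\mu)\le\varepsilon$ and Lem. D.1 would imply
$$C_0\varepsilon\ge\tfrac12A\,\mu(g\psi_0)\ge\tfrac14C_1\varepsilon\,\mathbb Q(g\psi_0),$$
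which is false for large $C_1$. ∎
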